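# Sharp Obstacle Separation Bounds for Sensor-Based Wall Following with a Gripped Object

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disk-shaped differential drive robot of radius $r$ rigidly grips a disk of radius $\rho$ and observes an unknown planar environment with one exact LIDAR. Existing wall following guarantees for this system need gaps wider than $2(r+\rho)$. We determine the sharp constants. If the robot only drives forward, the threshold for circling convex obstacles indefinitely is $\max\{2r,\ \rho+\sqrt{r^2+(r+\rho)^2}\}$. Above it, a memoryless feedback law succeeds from an explicit set of initial poses. If the robot may reverse and use memory, the threshold is $2\max\{r,\rho\}$. This holds for compact connected obstacles of any shape, provided the pair starts with its circumscribed disk free and is not enclosed by the obstacle. Given the start and goal clearances of earlier work, the same method delivers the object whenever a disk of radius slightly above $\max\{r,\rho\}$ can reach the goal, with no assumption on obstacle shape or separation.

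## I. INTRODUCTION

We study how much room a mobile robot needs to carry an object around obstacles that it has not seen before. The setting is that of Vasilopoulos, Vega-Brown, Arslan, Roy and Koditschek [1]. A deliberative planner asks a unicycle to move a disk to a prescribed location, and an online layer must carry out the request using range measurements. The online layer relies on wall following to get past whatever blocks the planned path.

### A. Motivation and Related Work

The main theorem of [1] guarantees safety and steady progress along a convex obstacle when all gaps exceed $2(r+\rho)$. This constant is the diameter of the disk circumscribed about the robot and the object, to which the control law is applied. Later work relaxed the hypothesis on shape, first to a class of unknown nonconvex obstacles [2] and then to recognizable polygonal ones [3], [4]. These papers retain the circumscribed disk, so they give no guarantee of passing a narrower gap. The same limit appears when a method for point or disk robots, such as a bug algorithm [5] or the hybrid feedback of [6], is applied to the pair.

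Complete online planners also exist for some noncircular bodies. Cox and Yap [7] treat a holonomic rod that senses contact with polygons. Zhang et al. [8] prove a resolution completeness result for star-shaped polygonal robots that scan from their center, and give a counterexample for a robot that is not star-shaped. Our pair is nonholonomic, and it is not star-shaped about its sensor: a corner can enter the notch between the disks and hide the space beside the object.

We borrow several ideas. Steering a point ahead of the axle with a tangent-plus-normal field comes from [1]. Bounding how far a trailing axle cuts a corner is the subject of off-tracking analysis for trailers, as in [9]. Moving a segment with both ends on a curve is the ladder problem of Goodman, Pach and Yap [10], and we trace such a motion by the Hex argument of Gale [11]. Replacing sideways motion by small maneuvers, at a cost quadratic in the inverse clearance, is classical [12].

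### B. Contributions

Write
$$\ell=r+\rho,\qquad m=\max\{r,\rho\},\qquad \eta_p=\max\Big\{2r,\ \rho+\sqrt{r^2+\ell^2}\Big\}.$$
Then $2m\le\eta_p<2\ell$ for all positive radii. With exact sensing, we prove the following.

1. Separation above $\eta_p$ suffices to circle a convex obstacle by memoryless, forward-only feedback, from an explicit set of initial poses (Theorem 1).
2. With reversals and memory, separation above $2m$ suffices for a compact connected obstacle of any shape. The pair must start with its circumscribed disk free and must not be enclosed by the obstacle (Theorem 2).
3. Under the start and goal clearances of [1], the object can be delivered exactly when a disk of radius $m$ can reach the goal. Our online procedure delivers it whenever such a path has a prescribed margin, however small (Theorem 3).
4. Neither separation constant can be lowered (Theorem 4).

| Object radius | Required in [1] | Forward only | With reversals |
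|---|---|---|---|
| $\rho=r/3$ | $8r/3$ | $2r$ | $2r$ |
| $\rho=r$ | $4r$ | $(1+\sqrt5)r$ | $2r$ |
| $\rho=2r$ | $6r$ | $(2+\sqrt{10})r$ | $4r$ |

The possibility of sliding two linked disks along a known curve is essentially due to [10]. Theorems 2 and 3 add an online execution with one occluded sensor, end maneuvers that need only the clearances of [1], and a proof that the object keeps up with the robot around any such obstacle.

### C. Organization of the paper

Section II fixes the model. Section III treats forward motion, and Section IV treats motion with reversals. Section V implements the positioning action. Section VI gives the examples that prove sharpness, and Section VII lists open questions.

## II. PROBLEM FORMULATION

A *pose* $(x,e)$ consists of the robot center $x\in\mathbb R^2$ and a unit heading $e$. The object center is $y=x+\ell e$. With $J$ the counterclockwise quarter turn, the motion obeys
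$$\dot x=ve,\qquad \dot e=\omega Je, \tag{1}$$
for piecewise continuous inputs $v,\omega$. The grip is rigid, and $v$ may have either sign, as in [1, Sec. V]. A *reversal* is a change of sign of $v$.

The workspace $\mathcal W$ is compact. The closed set $\mathcal O$ contains everything to be avoided: the complement of the interior of $\mathcal W$, the fixed obstacles and the other objects. Let $d$ denote distance to $\mathcal O$, and $d_K$ distance to a set $K$. A pose is *collision-free* if $d(x)>r$ and $d(y)>\rho$.

The robot knows its pose. On each ray from $x$, the LIDAR gives the first point of $\mathcal O$ if that point is closer than $R$. We call these points *returns*. As in [1], the gripped object does not block the sensor. We assume $R\ge r+2\rho$, which [1] also needs in order to see beyond the circumscribed disk.

Each result specifies which of the following assumptions it uses. The margin $\epsilon>0$ is a design parameter.

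**Assumption 1 (Separation).** The obstacle $K\subset\mathcal O$ is nonempty, compact and connected, and $d_K\ge\eta$ on $\mathcal O\setminus K$.

**Assumption 2 (Start).** At the initial pose, the center $c=x+\rho e$ of the circumscribed disk satisfies $d(c)>\ell+\epsilon$.

**Assumption 3 (Goal).** The goal $p^*$ of the object satisfies $d(p^*)>2r+\rho+\epsilon$.

Apart from the arbitrarily small margin, Assumptions 2 and 3 are the start and goal conditions of [1].

The pair *circles* $K$ in direction $a\in\{1,-1\}$ if the continuous polar angles of both $x$ and $y$ about a point of $K$ tend to $a\cdot\infty$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

We use these standard facts about a compact convex set $K$ of perimeter $P$ [13]. The function $d_K$ is convex. Outside $K$ it has the locally Lipschitz gradient $(z-\Pi z)/d_K(z)$, where $\Pi z$ is the point of $K$ nearest to $z$. For $s>0$, the set $\{d_K=s\}$ is a convex $C^1$ curve of length $P+2\pi s$.

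## III. REACTIVE WALL FOLLOWING BY PUSHING

In this section $K$ is convex and satisfies Assumption 1 with $\eta\ge\eta_p+\epsilon$.

### A. The control law

Given $r_1>r$, $D_1>D_0>\max\{r_1,\rho\}$ and $\mu>0$, put
$$\lambda=\sqrt{D_0^2-r_1^2},\qquad \Delta=D_1^2-D_0^2,\qquad \beta=\max\Big\{\mu,\ \frac{\lambda+\Delta/(2\lambda)}{D_0}\Big\},$$
$$X=\sqrt{D_1^2+\lambda^2+2\lambda\mu D_1},\qquad Y=\sqrt{r_1^2+\ell^2+\ell\Delta/\lambda}.$$

**Lemma 1.** *The parameters can be chosen, depending only on $r,\rho,\epsilon$, so that*
$$\lambda<\ell,\quad \beta^2+\mu^2<1,\quad D_0-\ell\mu>\rho,\quad X<R,\quad \max\{X+r,\,Y+\rho,\,2D_1\}<\eta_p+\epsilon. \tag{2}$$

*Proof.* First set $D_1=D_0$ and $\mu=0$. The second and third inequalities hold because $\lambda<D_0$ and $\rho<D_0$. As $r_1\downarrow r$ and $D_0\downarrow m$,
$$\lambda\to\sqrt{m^2-r^2}<\ell,\qquad Y\to\sqrt{r^2+\ell^2},\qquad X\to\sqrt{2m^2-r^2}\le 2m-r<r+2\rho.$$
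Since $2m\le\eta_p$, all of (2) holds near this limit. The inequalities are strict, so they survive a small increase of $D_1$ and $\mu$. ∎

Fix such parameters, a gain $k>0$ and a direction $a$. Define
$$z=x+\lambda e,\qquad q=\Pi z,\qquad \delta=|z-q|,\qquad n=(z-q)/\delta,\qquad t=aJn.$$
The *pushing law* is
$$w=\mu\,\frac{D_0+D_1-2\delta}{D_1-D_0},\qquad u=k(t+wn),\qquad v=u\cdot e,\qquad \omega=\frac{u\cdot Je}{\lambda}. \tag{3}$$
By (1), it gives $\dot z=u$. Write $e_n=e\cdot n$ and $e_t=e\cdot t$, and consider the set of poses
$$\mathcal S=\{D_0\le\delta\le D_1,\ \ d_K(x)\ge r_1,\ \ e_n\ge-\mu,\ \ e_t\ge0\}.$$
Every pose with $D_0<\delta<D_1$ and $e=t$ is interior to $\mathcal S$, since for it $d_K(x)\ge(x-q)\cdot n=\delta>r_1$.

### B. Safety and progress

**Lemma 2.** *At every pose in $\mathcal S$:*

(i) *$e_t\ge\sqrt{1-\beta^2}$ and $v\ge k(\sqrt{1-\beta^2}-\mu)>0$.*

(ii) *Both disks lie in the open ball of radius $\eta_p+\epsilon$ about $q$, and the pose is collision-free.*

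(iii) *The point $q$ is the return nearest to $z$. This remains true in a neighborhood of $\mathcal S$.*

*Proof.* (i) We have $r_1^2\le|x-q|^2=\delta^2+\lambda^2-2\lambda\delta e_n$ and $\delta^2\le r_1^2+\lambda^2+\Delta$. Hence
$$2\lambda\delta e_n\le2\lambda^2+\Delta. \tag{4}$$
With $\delta\ge D_0$ and $e_n\ge-\mu$, this gives $|e_n|\le\beta$. The claims follow from $e_t\ge0$, $v=k(e_t+we_n)$ and $|w|\le\mu$.

(ii) The bound $e_n\ge-\mu$ gives $|x-q|\le X$. By (4),
$$|y-q|^2=\delta^2+(\ell-\lambda)^2+2(\ell-\lambda)\delta e_n\le r_1^2+\ell^2+\ell\Delta/\lambda=Y^2.$$
By (2), both disks lie in the stated ball, which misses $\mathcal O\setminus K$. They also miss $K$, because $d_K(x)\ge r_1>r$ and
$$d_K(y)\ge(y-q)\cdot n=\delta+(\ell-\lambda)e_n\ge D_0-\ell\mu>\rho.$$

(iii) Since $(x-q)\cdot n\ge D_0-\lambda>0$, the segment $[x,q]$ meets $K$ only at $q$. Its length is less than both $\eta$ and $R$, so $q$ is a return. Every point of $\mathcal O\setminus K$ is at distance at least $\eta-\delta>\delta$ from $z$, so $q$ is the nearest return. These strict inequalities persist near $\mathcal S$. ∎

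Thus (3) is a locally Lipschitz law that can be computed from the current scan alone.

**Proposition 1.** *The set $\mathcal S$ is positively invariant under (3).*

*Proof.* We have $\dot\delta=n\cdot u=kw$. So $\delta$ tends monotonically to $(D_0+D_1)/2$ and stays in $[D_0,D_1]$. In particular $|w|\le\mu$, and the solution exists for all future time.

Along the solution, $n$ is a Lipschitz unit vector, so $\dot n=\kappa t$ almost everywhere for a scalar $\kappa$. The gradient of a convex function is monotone, so $k\kappa=\dot n\cdot\dot z\ge0$.

Suppose that $T$ is the last time up to which the solution stays in the closed set $\mathcal S$. By Lemma 2(i), the inequalities $e_t>0$, $v>0$ and $d_K(x)>0$ hold for a short time after $T$. On that interval, $\dot e=(u-ve)/\lambda$ gives
$$\dot e_n=\frac{k}{\lambda}\,e_t\,(we_t-e_n)+\kappa e_t\quad\text{almost everywhere.}$$
This is positive wherever $e_n<-\mu$, so $e_n$ cannot fall below $-\mu$.

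Next let $n_x=\nabla d_K(x)$. Then
$$r_1^2+\lambda^2=D_0^2\le|z-\Pi x|^2=d_K(x)^2+\lambda^2+2\lambda\,d_K(x)\,(n_x\cdot e).$$
Wherever $d_K(x)<r_1$, this forces $n_x\cdot e>0$, and the derivative $v\,(n_x\cdot e)$ of $d_K(x)$ is positive. So $d_K(x)$ cannot fall below $r_1$. The solution therefore stays in $\mathcal S$ beyond $T$, a contradiction. ∎

**Theorem 1.** *Let $K$ be convex with perimeter $P$, let Assumption 1 hold with $\eta>\eta_p$, and let $0<\epsilon\le\eta-\eta_p$. From every pose in $\mathcal S$, the law (3) generates a unique $C^1$ motion for all future time. The motion is collision-free, keeps both disks within $\eta_p+\epsilon$ of $K$, and has forward speed bounded below by a positive constant. The pair circles $K$ in direction $a$, and each full turn of $n$ takes time at most $(P+2\pi D_1)/k$.*

*Proof.* Only the last sentence does not follow from Lemma 2 and Proposition 1. The point $\zeta=z+(D_1-\delta)n$ lies on the curve $\{d_K=D_1\}$, whose outward normal there is $n$. Almost everywhere,
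$$\dot\zeta=\big(k+(D_1-\delta)\kappa\big)\,t.$$
So $\zeta$ runs along this curve in direction $a$ at speed at least $k$, which gives the time bound. For $o\in K$, the proof of Lemma 2 shows that $(x-o)\cdot n>0$ and $(y-o)\cdot n>0$. Both polar angles therefore stay within $\pi/2$ of the angle of $n$. ∎

## IV. WALL FOLLOWING WITH REVERSALS

We now drop convexity. The robot goes first and discovers a route wide enough for a disk of radius slightly above $m$. The object is kept near a part of that route which is already known to be free, so it does not matter whether the sensor can still see it. Both bodies may have to retreat along the route to keep their distance equal to $\ell$.

In Sections IV and V we take
$$0<\epsilon\le\min\{r,\rho\},\qquad h=\epsilon/25.$$

### A. Local sensing and local maneuvers

A *test at $z$* asks whether $d(z)>s$, where $s$ is $m+9h$ or $m+10h$.

**Lemma 3.** *At a collision-free pose, one scan answers every test at every $z$ with $|z-x|\le\rho+h$.*

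*Proof.* The closed ball of radius $s$ about $z$ contains $x$. If it contains some $p\in\mathcal O$, it contains the segment $[x,p]$, whose length is at most $\rho+m+11h<R$. The first point of $\mathcal O$ on this segment is a return. Hence $d(z)\le s$ exactly when the ball contains a return. ∎

A *move* is a straight drive or a turn in place. A *hop* is a change of pose with $|x'-x|\le h$ and $|y'-y|\le5h$. A pose is *clear* if $d(x)>r+6h$ and $d(y)>\rho+6h$.

**Lemma 4.** *A hop can be executed in $O(\ell/h)$ moves, with each center always within $6h$ of its initial or final position. In particular, a hop between clear poses is collision-free.*

*Proof.* First translate the pair by $\xi=x'-x$. The component along $e$ takes one drive. For the component along $Je$, repeat this cycle with $\alpha=\pm h/\ell$ and $0\le\tau\le h$: turn by $\alpha$, drive $\tau$, turn by $-\alpha$, drive $-\tau\cos\alpha$.

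A cycle translates the pair by $\tau\sin\alpha\,Je$, so $\lceil2\ell/h\rceil$ cycles suffice. During a cycle, neither center strays more than $2h$ from where the cycle began. Both centers thus stay within $3h$ of their initial positions.

Finally, turn in place so that the object follows the shorter arc from $y+\xi$ to $y'$. On that arc it stays within $|y+\xi-y'|\le6h$ of $y'$. ∎

### B. Following a guide

**Definition 1.** A *guide* is a sequence $\gamma_0=c,\gamma_1,\dots$ with
$$|\gamma_{j+1}-\gamma_j|\le h,\qquad d(\gamma_j)>m+9h,$$
in which $\gamma_{j+1}$ is determined by tests within distance $h$ of $\gamma_0,\dots,\gamma_j$. A guide is either infinite or ends at $\gamma_N=p^*$. In the second case, the last point is announced as last when it is chosen.

We use the following observation twice [11]. Color the vertices of a planar triangulation with two colors, and call an edge *mixed* if its ends differ. Each triangle has zero or two mixed sides. Joining their midpoints gives disjoint simple curves, called *interfaces*, which can end only at mixed boundary edges.

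For $0\le i\le j$, call the index pair $(i,j)$ *short* if $|\gamma_i-\gamma_j|<\ell$, and *long* otherwise. Add the virtual column of pairs $(-1,j)$ with $j\ge0$. For a finite guide, also add the virtual row of pairs $(i,N+1)$ with $-1\le i\le N$, and end the column there. All virtual pairs are long. Triangulate by joining pairs that differ by $(1,0)$, $(0,1)$ or $(1,1)$.

All diagonal pairs are short. The only mixed boundary edges are therefore $\{(-1,0),(0,0)\}$ and, for a finite guide, $\{(N,N),(N,N+1)\}$. Follow the interface that enters through the first. For a finite guide it leaves through the second. For an infinite guide it never ends and never repeats an edge, so $j\to\infty$ along it.

We attach a pose to each edge that this interface crosses. Let $(i,j)$ be the short end and $g=|\gamma_i-\gamma_j|$. The heading is $e=(\gamma_i-\gamma_j)/g$, or the current heading if $g=0$. The position depends on the long end:

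| Kind of edge | Long end | Consequence | Position |
|---|---|---|---|
| inner | not virtual | $g\ge\ell-2h$ | $x=\gamma_j$ |
| start | in the virtual column | $i=0$ | $x=c-\max\{g,\rho\}\,e$ |
| goal | in the virtual row | $j=N$ | $y=\gamma_i$ |

The corner $(-1,N+1)$ has no short neighbor, so the kinds do not overlap. The first edge has the initial pose. For a finite guide, the last edge has $y=p^*$.

**Proposition 2.** *Let Assumption 2 hold, and also Assumption 3 if the guide is finite. The pair can visit these poses in order, online and without collision. A transition between two inner edges takes one hop, and any other transition takes $O(\ell/h)$ hops.*

*Proof.* **The poses are clear.** An inner pose has $x=\gamma_j$ and $|y-\gamma_i|=\ell-g\le2h$, so it is clear. For the other kinds, consider any point $\xi$ with $d(\xi)>m+8h$.

- (a) Suppose $c-\xi=ge$ with $0\le g<\ell$, and put $x=c-\max\{g,\rho\}e$. Then $|y-c|\le r$, and either $x=\xi$ or $|x-c|=\rho$. The pose is clear by Assumption 2.
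- (b) Suppose $\xi-p^*=ge$ with $0\le g<\ell$, and put $y=\xi$. Then $|x-p^*|\le\ell$. The pose is clear by Assumption 3.

Start poses are of type (a) with $\xi=\gamma_j$. Goal poses are of type (b) with $\xi=\gamma_i$.

**Edges of the same kind.** Consecutive edges lie in one triangle, so their short ends $(i,j)$ and $(i',j')$ are equal or adjacent. For two inner edges, $x$ changes by at most $h$ and $y$ by at most $5h$. This is one hop.

For two start edges, move $\xi$ along $[\gamma_j,\gamma_{j'}]$ and use the poses (a). If $\xi$ meets $c$, where every heading is allowed, rotate $e$ there by at most $\pi$. The heading turns by at most $\pi$ in total, so both centers trace paths of length $O(\ell)$. Cut this path of clear poses into $O(\ell/h)$ hops. Two goal edges are treated in the same way, using $[\gamma_i,\gamma_{i'}]$ and the poses (b).

**Edges of different kinds.** Their long ends differ, so they share their short end. The two poses have the same heading and differ by a slide along it.

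- For an inner and a start edge, $g\ge\ell-2h\ge\rho$, and the poses coincide.
- For an inner and a goal edge, $x$ stays within $2h$ of $\gamma_N$ and $y$ within $2h$ of $\gamma_i$.
- For a start and a goal edge, $c=p^*+ge$. During the slide, $y=c+se$ with $0\le s\le\ell-\max\{g,\rho\}$. Hence $|y-c|\le r$ and $|x-p^*|=\ell-g-s\le\ell$.

Each slide has length at most $\ell$ and consists of clear poses. Lemma 4 now makes all transitions collision-free.

**Online execution.** Suppose the current short end is $(i,j)$. The next edge depends on the color of one pair adjacent to $(i,j)$, and hence only on $\gamma_0,\dots,\gamma_{j+1}$. The second index of the short end starts at $0$ and changes by at most one per step, so it has taken every value $j'\le j$. Unless $j'=N$, the corresponding pose was an inner or start pose, with $|x-\gamma_{j'}|\le\rho$. By Lemma 3, the scans at those poses answered all tests needed to continue the guide. At $j'=N$ no test is needed. ∎

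### C. Wall following for obstacles of any shape

Take a triangular lattice of spacing $h$ with a node at $c$. A node is *free* if $d>m+9h$ there, and *blocked* otherwise. The guide follows a prescribed lattice walk from $c$, such as a digitized reference path, until the next node $b$ is blocked. We say that $K$ *triggers* wall following if $d_K(b)\le m+9h$.

There are finitely many free nodes. So the free–blocked interface crossing the edge from the last free node to $b$ is a simple closed polygon $\Gamma$. Traverse $\Gamma$ repeatedly, with the blocked nodes on the left if $a=1$ and on the right if $a=-1$. Continue the guide with the free ends of the edges crossed. Each step tests one neighbor of the current node, as Definition 1 requires.

**Lemma 5.** *Let Assumption 1 hold with $\eta\ge2m+\epsilon$. Suppose that $K$ triggers wall following and that $c$ lies in the unbounded component of $\{d_K>m+\epsilon\}$. Then $\Gamma$ encloses $K$, and from the trigger onward*
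$$m+9h<d_K(\gamma_j)\le m+10h. \tag{5}$$

*Proof.* Suppose the blocked end of a crossed edge has $d_K\le m+9h$. The next blocked end has $d_K\le m+10h$, so it is at least $m+15h$ from $\mathcal O\setminus K$. It must therefore also have $d_K\le m+9h$. Induction gives (5), and shows that $m+8h<d_K\le m+10h$ on $\Gamma$.

The hypothesis on $c$ now puts $c$ outside $\Gamma$. Since $\Gamma$ crosses no edge between two free nodes, the last free node before the trigger is also outside. So $b$ is inside.

Choose $o\in K$ with $|b-o|\le m+9h$. A node farther than $h$ from $o$ has a neighbor strictly closer to $o$, namely one within $30^\circ$ of the direction to $o$. Thus a path of blocked nodes leads from $b$ to within $h$ of $o$. Neither this path nor the final segment to $o$ meets $\Gamma$. Hence $o$ is inside $\Gamma$, and so is the connected set $K$. ∎

**Theorem 2.** *Let $K$ be any compact connected obstacle satisfying Assumption 1 with $\eta>2m$, and let $0<\epsilon\le\min\{r,\rho,\eta-2m\}$. Suppose that Assumption 2 holds, that $c$ lies in the unbounded component of $\{d_K>m+\epsilon\}$, and that $K$ triggers wall following.*

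(i) *The procedure above is collision-free and circles $K$ in the chosen direction. After a finite time,*
$$m<d_K(x)<m+\epsilon,\qquad m<d_K(y)<m+\epsilon. \tag{6}$$

(ii) *If $K$ is known to be convex, a modified guide achieves the same with $O((P+\ell)\ell/\epsilon^2)$ reversals per lap in the long-run average, where $P$ is the perimeter of $K$.*

*Proof.* (i) Safety follows from Proposition 2. Interpolate the guide linearly, and let $\theta(j)$ be its continuous polar angle about a point $o\in K$. After the trigger, the guide follows $\Gamma$ within distance $h$. Lemma 5 therefore gives $\theta(j)\to a\cdot\infty$ as $j\to\infty$.

We show that the object keeps up. The short ends of the crossed index edges form a path from $(0,0)$. Interpolate this path linearly too. At each of its points $(i,j)$,
$$|\gamma_i-\gamma_j|<\ell+2h\le2m+2h,$$
while $\gamma_i$ and $\gamma_j$ are both farther than $m+8h$ from $o$. They are never on opposite rays from $o$. By continuity,
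$$|\theta(j)-\theta(i)|<\pi \tag{7}$$
throughout. Since $j\to\infty$, it follows that $i\to\infty$.

Eventually, then, every edge is inner, both indices satisfy (5), and every transition is one hop. By Lemma 4, each center stays within $8h$ of its guide point at one end of the current hop. Hence $m+h<d_K\le m+18h$ at both centers, which gives (6). Their polar angles differ from $\theta(j)$ and $\theta(i)$ by bounded amounts, so the pair circles $K$.

(ii) Let $C=\{d_K=m+10h\}$, a curve of length $L=O(P+\ell)$. At the trigger, the guide is less than $h$ from $C$. Let it step onto $C$ and then advance in direction $a$ by arc length $h$ at each step. The points tested have $d_K\le m+11h$, so they are at least $m+14h$ from $\mathcal O\setminus K$. The tests therefore reveal $C$ locally, and this is a guide. The proof of (i) applies to it.

At each $\xi\in C$, the disk of radius $m+10h$ about $\Pi\xi$ is tangent to $C$ from inside. So the chord normal to $C$ at $\xi$ is longer than $\ell$. For fixed $\xi_0\in C$, the function $|\xi-\xi_0|$ on $C$ thus has no critical value in $(0,\ell]$. Each component of $\{\xi\in C:|\xi-\xi_0|<\ell\}$ contains a local minimum, which must be $\xi_0$. This set is therefore a single arc.

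The polar angle is monotone along $C$, so (7) eventually confines the short ends to the strip $0\le j-i<L/h$. In this strip, widened by two indices, the single arc property allows only $O(1)$ color changes in each row and each column. Every crossed triangle has a mixed side that is horizontal or vertical. Reaching index $j$ thus takes $O(j)$ hops, apart from a fixed initial cost. A lap consists of $L/h$ indices, and each hop takes $O(\ell/h)$ moves. ∎

## V. IMPLEMENTATION OF THE POSITIONING ACTION

The action PositionObject of [1] must bring the gripped object to $p^*$. We implement it with the following guide. Search the free lattice nodes depth first from $c$, recording the backtracking steps as well. On reaching a node within $h$ of $p^*$, append $p^*$ as the last point. If the search is exhausted first, halt and report failure. The deliberative planner's path may be used to order the neighbors, but the guarantee does not depend on it.

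**Theorem 3.** *Let the obstacles have any shape and any separation, and let $\mathcal W$ have area $A$. Let Assumptions 2 and 3 hold with $0<\epsilon\le\min\{r,\rho\}$.*

(i) *The procedure is collision-free and halts after $O(A\ell^2/\epsilon^4)$ moves. If a path from $c$ to $p^*$ has $d\ge m+\epsilon$ throughout, it halts with the object exactly at $p^*$.*

(ii) *If no path from $c$ to $p^*$ has $d>m$ throughout, then no collision-free motion ends with the robot touching the object at $p^*$. This holds even if the two disks move independently and holonomically.*

*Proof.* (i) Safety follows from Proposition 2. For this purpose, an exhausted search is regarded as an infinite guide that repeats its last point.

Suppose the stated path exists. The Voronoi cells of the lattice are hexagons of circumradius less than $h$, and cells that touch belong to adjacent nodes. The nodes whose cells meet the path are therefore free and connected. They include $c$ and a node within $h$ of $p^*$. So the guide ends at $p^*$, and the last pose has $y=p^*$.

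There are $O(A/h^2)$ free nodes, and the search visits each at most seven times. The guide thus has $N=O(A/h^2)$ points. For each $j$, the annulus $\ell-2h\le|\xi-\gamma_j|<\ell$ contains $O(\ell/h)$ nodes. Hence there are $O(N\ell/h)$ inner edges and $O(N)$ other edges. Proposition 2 gives $O(N\ell/h)$ hops, and Lemma 4 gives the bound on moves.

(ii) Suppose such a motion exists. If $\rho\ge r$, go straight from $c$ to the initial object center, and then follow the object. If $r>\rho$, go straight from $c$ to the initial robot center, follow the robot, and finish with the segment of length $\ell$ to $p^*$. Assumptions 2 and 3 give $d>m$ on the added segments. In both cases we obtain a path with $d>m$. ∎

By compactness, a path with $d>m$ has some positive margin. Thus, when $d(c)>\ell$ and $d(p^*)>2r+\rho$, every feasible instance is solved for all sufficiently small $\epsilon$.

## VI. EXTREMAL EXAMPLES

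Each example has a single circular obstacle. The bounds hold for all controls, including those computed from a complete map.

**Theorem 4.**

(i) *For $0<\eta\le2m$, there is a circular workspace with a disk $K$ satisfying Assumption 1 that the pair cannot circle.*

(ii) *For $2m<\eta<\eta_p$, there is a circular workspace with a disk $K$ satisfying Assumption 1 in which all collision-free motions with $v\ge0$ have uniformly bounded robot path length. In particular, none circles $K$.*

(iii) *Let $\rho=r$, let $K$ be a disk of radius $r$, and let $\epsilon/r$ be sufficiently small. Every motion satisfying (6) needs $\Omega(r^2/\epsilon^2)$ reversals per lap.*

*Proof.* (i) Place $K$ at distance $\eta$ from the wall of a large circular workspace. On the shortest segment from $K$ to the wall, $d\le\eta/2\le m$. The center of the larger disk can never cross this segment, so its polar angle is bounded.

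(ii) Here $\eta_p>2m\ge2r$, so $\eta_p=\rho+\sqrt{r^2+\ell^2}$. Choose $R_0>0$ so small that
$$G=(R_0+r)^2+\ell^2-(R_0+\eta-\rho)^2>0.$$
Let $K$ and $\mathcal W$ be the disks of radii $R_0$ and $R_0+\eta$ about the origin. Collision-free poses exist, for example with $|x|=|y|=R_0+\eta/2$. Every collision-free pose has $|x|>R_0+r$ and $|y|<R_0+\eta-\rho$, so
$$2\ell\,(x\cdot e)=|y|^2-|x|^2-\ell^2<-G.$$
If $v\ge0$, the derivative of $|x|^2$ is $2v\,(x\cdot e)\le-vG/\ell$. The robot therefore travels at most $\ell(R_0+\eta)^2/G$.

(iii) Center $K$ at the origin. Then $\ell=2r$, and (6) says that $|x|$ and $|y|$ lie in $(2r,2r+\epsilon)$. Let $\varphi$ be the polar angle of $x$, and $\vartheta$ the angle from $x$ to $e$. We have
$$\cos\vartheta=\frac{|y|^2-|x|^2-\ell^2}{2\ell|x|}=-\frac12+O(\epsilon/r).$$
By continuity, $\tan\vartheta=\tau_0+O(\epsilon/r)$ for a fixed $\tau_0\in\{\sqrt3,-\sqrt3\}$. With $f=\log|x|$, equation (1) gives
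$$\dot f=\frac{v\cos\vartheta}{|x|},\qquad \dot\varphi=\dot f\,\tan\vartheta.$$
The function $f$ stays in an interval of length $\epsilon/(2r)$ and is monotone between reversals. Integrating over a motion with $M$ reversals gives
$$|\varphi_{\rm end}-\varphi_{\rm start}|\le\frac{\sqrt3\,\epsilon}{2r}+(M+1)\,O(\epsilon^2/r^2).$$
A change of $2\pi$ requires $M=\Omega(r^2/\epsilon^2)$. ∎

Parts (i) and (ii) show that the constants in Theorems 1 and 2 are sharp. Part (iii) shows that the power of $\epsilon$ in Theorem 2(ii) cannot be improved in general. The two thresholds coincide exactly when $\rho+\sqrt{r^2+\ell^2}\le2r$, that is, when $\rho\le r/3$. For such objects, reversing does not lower the separation needed to circle convex obstacles.

## VII. CONCLUSION AND FUTURE WORK

The separation $2(r+\rho)$ required in [1] can be replaced by $\eta_p$ for memoryless pushing around convex obstacles from poses in $\mathcal S$. With memory and reversals, it can be replaced by $2\max\{r,\rho\}$ for obstacles of any shape, under the start conditions of Theorem 2. Both constants are optimal.

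Several questions remain. We have not treated the boundary case $\eta=\eta_p>2m$. We have also not determined the separation needed for point-to-point delivery by forward motion alone, which may differ from the threshold for circling. Our procedure with reversals stores its guide, and we do not know whether bounded memory suffices. Finally, all results assume exact sensing and a rigid grip, so errors in range, localization and grasp need a separate analysis.
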